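\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newcommand{\M}{\mathcal M}
\newcommand{\N}{\mathcal N}
\newcommand{\cR}{\mathcal R}
\newcommand{\A}{\mathcal A}
\newcommand{\B}{\mathcal B}
\newcommand{\T}{\mathcal T}
\newcommand{\cP}{\mathcal P}
\newcommand{\F}{\mathcal F}
\newcommand{\E}{\mathcal E}
\newcommand{\D}{\mathcal D}
\newcommand{\cS}{\mathcal S}
\newcommand{\C}{\mathbb C}
\newcommand{\R}{\mathbb R}
\newcommand{\ten}{\otimes}
\newcommand{\eps}{\varepsilon}
\newcommand{\id}{\operatorname{id}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\lan}{\langle}
\newcommand{\ran}{\rangle}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[theorem]{Definition}
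\newtheorem{rem}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}
\title{State redistribution in von Neumann algebras}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
State redistribution is the source coding task that gives quantum conditional mutual information its operational meaning. We study it for an inclusion $\N\subset\M$ of von Neumann algebras on a separable Hilbert space. With free entanglement, the receiver has to pass from $\N$ to $\M$ while preserving the joint state with the sender and with a reference $\cR$ that acts on a separate tensor factor. In general there is no subsystem to be sent, and entropies are undefined.

First, we show that if $\N$ is a factor and $\N$ or $\M$ is injective, then the optimal quantum communication rate for i.i.d.\ sources is half the conditional mutual information, at every fixed error in $(0,1)$. Here we assume that $\cR$ is injective or that $I(\cR:\N)<\infty$. This covers the injective type III factors of quantum field theory with a split reference, and all states on separable Hilbert spaces without any entropy assumption. Second, for an arbitrary inclusion we prove a dichotomy. Either the same formula holds for all such sources, or some source with a finite-dimensional reference cannot be redistributed with small error by any finite message. The second case occurs for the index two subfactor $L(\mathbb F_3)\subset L(\mathbb F_2)$.
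\end{abstract}
\maketitle

\section{Introduction}

The original purpose of the Asymptotic Equipartition Property (AEP) is source coding: it identifies entropy with a rate of communication. The quantum version of this statement is Schumacher's theorem \cite{Sch}. Its general form, with side information at both ends, is known as state redistribution. Alice and Bob share many copies of a pure state $\psi_{RACB}$, in which Alice holds $AC$, Bob holds $B$, and neither has access to $R$. They want to hand $C$ to Bob, using shared entanglement and one quantum message from Alice. Let $Q^\eps$ be the logarithm of the smallest message dimension that achieves error $\eps$. In finite dimensions,
\begin{equation}\label{eq:DY}
\lim_{n\to\infty}\frac1nQ^\eps(\psi^{\ten n})=\frac12I(R:C|B)=\frac12\big(I(R:BC)-I(R:B)\big).
\end{equation}
This is the theorem of Devetak and Yard \cite{DY,YD}, together with the strong converse of \cite{BCT}. It contains compression, state splitting and state merging as special cases.

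Fawzi, Gao and Rahaman \cite{FGR} proved the AEP for the smooth max relative entropy in general von Neumann algebras, with quantum field theory as one motivation. Hypothesis testing is by now well understood in the same generality \cite{PW,Gao}. Coding theorems have not reached as far. Lin, Qiu and Zhang \cite{LQZ} decouple a finite-dimensional system from a reference given by a von Neumann algebra. Yamasaki \cite{Yam} proves state merging on separable Hilbert spaces, including its entanglement rate, when the transmitted system has finite entropy. Shirokov \cite{Shi} extends the conditional mutual information, as a function, to all states on separable Hilbert spaces.

In quantum field theory, \eqref{eq:DY} meets two obstacles. Local algebras are of type III, so there are no reduced density operators or typical subspaces. More seriously, there is no system $C$. Enlarging Bob's region replaces his algebra $\N$ by a larger algebra $\M$, which need not be a tensor product of $\N$ with anything. The last expression in \eqref{eq:DY} still makes sense, and its terms are finite in basic examples \cite{LX}. We ask whether it is still a communication cost.

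\subsection{Our results}
Fix von Neumann algebras $\N\subset\M\subset B(H)$. All Hilbert spaces in this paper are separable. A \emph{source} is a von Neumann algebra $\cR\subset B(H_R)$ together with a unit vector $\psi\in H_R\ten H$. Bob starts with $\N$ and must end with $\M$. Alice holds the rest, so she starts with $(\cR\ten\N)'$ and must end with $(\cR\ten\M)'$. They may share any state of an auxiliary algebra and its commutant, and Alice sends one $d$-dimensional quantum system. The error is measured in norm on the joint state of all three parties. We write $Q^\eps(\psi)$ for the least value of $\log d$ at error $\eps$. Section \ref{sec:protocols} gives the precise definition.

Let $\rho$ be the state that $\psi$ induces on $\cR\ten\M$, and let $I(\cR:\M)_\rho=D(\rho\|\rho_\cR\ten\rho_\M)$. Both mutual informations in \eqref{eq:DY} may be infinite, so we define
\begin{equation}\label{eq:cmi}
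I(\cR:\M|\N)_\rho=\sup_\Phi\big(I(\cR:\M)_{\rho\circ(\Phi\ten\id)}-I(\cR:\N)_{\rho\circ(\Phi\ten\id)}\big).
\end{equation}
The supremum is over the normal unital completely positive (UCP) maps $\Phi:\cR\to\cR$ for which the second term is finite.

It is not clear in advance that any finite message suffices, even for one copy. We call the inclusion \emph{transferable} if $Q^\eps(\psi)<\infty$ for every $\eps>0$ and every source with $\cR=B(H_R)$ and $\dim H_R<\infty$. Our first result says that this qualitative condition already forces the optimal rate.

\begin{theorem}[AEP for state redistribution]\label{thm:main}
Let $\N\subset\M$ be transferable. Let $(\cR,\psi)$ be a source such that $\cR$ is injective or $I(\cR:\N)_\rho<\infty$. Then for every $\eps\in(0,1)$,
\begin{equation}\label{eq:main}
\lim_{n\to\infty}\frac1nQ^\eps(\psi^{\ten n})=\frac12I(\cR:\M|\N)_\rho\ \in[0,\infty].
\end{equation}
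If $I(\cR:\N)_\rho<\infty$, the limit equals $\frac12\big(I(\cR:\M)_\rho-I(\cR:\N)_\rho\big)$. If the information spectra of both mutual informations have finite third absolute moments, then
\[
Q^\eps(\psi^{\ten n})=\frac n2I(\cR:\M|\N)_\rho+O(\sqrt n),
\]
with a constant that depends on the source, the inclusion and $\eps$.
\end{theorem}

The lower bound adapts the finite-dimensional converse of \cite{BCT}, using the results of \cite{FGR,PW,Gao}. The main work is the upper bound, which compresses an arbitrarily wasteful protocol. We decompose the local operators of that protocol into frequency components under modular flows. We then keep the pairs of components whose frequencies add up to a typical value. Analytic continuation gives weighted norm estimates for these components, and a shared state of finitely many fermions turns the estimates into a short message. The resulting one-shot bound, Theorem \ref{thm:oneshot}, does not depend on the size of the original protocol.

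Several ingredients come from elsewhere. The weighted estimates and the quasi-free fermions appear in the proofs of the operator space Grothendieck theorem by Pisier and Shlyakhtenko \cite{PS} and Haagerup and Musat \cite{HM}. Regev and Vidick \cite{RV} connected that theorem with entanglement. Our averaging over independent copies of the shared state is in the spirit of the convex split method \cite{ADJ}. In finite dimensions, the analytic function that we use is built from the products of complex powers of marginals familiar from recoverability \cite{Wil}. Norm bounds for one-shot state redistribution also appear in \cite{Ren}.

Our second result verifies transferability for the algebras of physical interest.

\begin{theorem}[Injective inclusions]\label{thm:inj}
Suppose that $\N$ is a factor and that $\N\subset\cP\subset\M$ for some injective von Neumann algebra $\cP$. Then $\N\subset\M$ is transferable.
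\end{theorem}

In particular, it suffices that $\N$ is a factor and one of $\N,\M$ is injective. The proof approximates a completely positive map by inner ones, in the manner of \cite{AH,KP}. Our third result shows that the conclusion fails for general subfactors.

\begin{theorem}[Failure of state redistribution]\label{thm:fail}
If $\N\subset\M$ is not transferable, then there are $\eps>0$ and a source with finite-dimensional reference such that $I(\cR:\M)_\rho<\infty$ and $Q^\eps(\psi^{\ten n})=\infty$ for every $n\ge1$. This is the case for $L(\mathbb F_3)\subset L(\mathbb F_2)$ acting on $\ell^2(\mathbb F_2)$, where $\mathbb F_3$ is the index two subgroup of words of even length.
\end{theorem}

The equipartition theorem for states in \cite{FGR} needs no assumption on the algebra. Theorem \ref{thm:fail} shows that the corresponding coding theorem does need one, and Theorem \ref{thm:main} shows that, for the sources considered there, the only obstruction is a lack of transferability. Section \ref{sec:app} applies the results to infinite-dimensional systems and to quantum fields.

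\section{Preliminaries on von Neumann algebras}

We refer to \cite{Tak} for general background. The symbol $\ten$ denotes the von Neumann tensor product, and logarithms are natural. Inner products are linear in the second variable. We write $\omega_\xi=\lan\xi,\cdot\,\xi\ran$, and $s(\varphi)$ for the support of $\varphi$. The standard basis of $\ell^2$ is $(e_j)_{j\ge0}$. Inclusions are unital, but $*$-homomorphisms need not be.

We use the Bures--Uhlmann theorem \cite{Bur,Uhl} in two forms.
\begin{enumerate}
\item[(U1)] Suppose that unit vectors $\xi,\zeta$, in two representations of a unital C$^*$-algebra, induce states at norm distance at most $2\delta$. Then there is a contractive intertwiner $W$ with $\re\lan\zeta,W\xi\ran\ge1-\delta$.
\item[(U2)] Let $\cP\subset B(L)$, $\xi\in L$ and $\varphi\in\cP_*^+$. Then $\varphi$ is induced by a vector $\tilde\xi\in\ell^2\ten L$ for which $\lan e_0\ten\xi,\tilde\xi\ran$ is the fidelity $F(\omega_\xi,\varphi)$. In particular $\|e_0\ten\xi-\tilde\xi\|^2\le\|\omega_\xi-\varphi\|$, where the last norm is taken in $\cP_*$.
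\end{enumerate}
An injective algebra has an injective commutant. It is also semidiscrete: its identity map is a pointwise $\sigma$-weak limit of normal UCP maps that factor through matrix algebras \cite{Con76,BO}.

\subsection{Spatial derivatives}
For faithful normal positive functionals $\varphi_0,\varphi_1$ on a von Neumann algebra, we write $\varphi_1^{it}x\varphi_0^{-it}$ for the element $[D\varphi_1:D\varphi_0]_t\,\Delta_{\varphi_0}^{it}x\Delta_{\varphi_0}^{-it}$ of that algebra.

We recall the following facts from \cite{Con80} and \cite[Section IX.3]{Tak}. Let $\sigma$ and $\alpha$ be faithful normal positive functionals on $\cP\subset B(L)$ and on $\cP'$. A vector $\xi\in L$ is $\sigma$-bounded if the map $R(\xi):x\xi_\sigma\mapsto x\xi$ is bounded on the GNS space of $\sigma$. The spatial derivative $\Delta=d\alpha/d\sigma$ is positive, self-adjoint and nonsingular. The $\sigma$-bounded vectors form a core for $\Delta^{1/2}$, and
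\[
\|\Delta^{1/2}\xi\|^2=\alpha\big(R(\xi)R(\xi)^*\big).
\]
Moreover $\Delta^{-1}=d\sigma/d\alpha$, and spatial derivatives are multiplicative under tensor products. For $x\in\cP$ and $a\in\cP'$,
\begin{equation}\label{eq:flow}
\Big(\frac{d\alpha_1}{d\sigma_1}\Big)^{-it}xa\,\Big(\frac{d\alpha_0}{d\sigma_0}\Big)^{it}=\big(\sigma_1^{it}x\sigma_0^{-it}\big)\big(\alpha_1^{-it}a\alpha_0^{it}\big).
\end{equation}
For matrix algebras, $\Delta$ is simply $\sigma^{-1}\ten\alpha$.

A \emph{completion} of a normal positive functional $\varphi$ is a functional $\varphi+\theta$, where $\theta$ is normal and positive with $s(\theta)=1-s(\varphi)$. It is faithful, and $\|\theta\|$ can be taken arbitrarily small. The Connes cocycle of two completions acts as the identity on the range of $s(\varphi)$.

Let $\psi\in L$ be a unit vector, with states $\rho$ on $\cP$ and $\alpha$ on $\cP'$. Let $\sigma$ be a normal state on $\cP$ with $s(\rho)\le s(\sigma)$. Choose completions $\alpha^\sharp,\sigma^\sharp$ and put
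\begin{equation}\label{eq:psit}
\psi_t=\Big(\frac{d\alpha^\sharp}{d\sigma^\sharp}\Big)^{it}\psi .
\end{equation}
By \eqref{eq:flow}, this vector does not depend on the completions. The \emph{information spectrum} of $(\rho,\sigma)$ is the probability measure $\mu$ with $\lan\psi,\psi_t\ran=\int e^{itx}d\mu(x)$. It satisfies $\int e^{-x}d\mu(x)\le1$, and its mean is Araki's relative entropy $D(\rho\|\sigma)$ \cite[Chapter 5]{OP}.

\subsection{Relative entropies}
For $\eta\in(0,1)$, let
\[
D_H^\eta(\rho\|\sigma)=-\log\min\{\sigma(T):0\le T\le1,\ \rho(T)\ge1-\eta\}.
\]
Let $D_{\max}^\eta(\rho\|\sigma)$ be the infimum of the numbers $\ell$ such that $\tilde\rho\le e^\ell\sigma$ for some normal substate $\tilde\rho$ with $F(\rho,\tilde\rho)\ge\sqrt{1-\eta^2}$. We need the following known results.

\begin{theorem}[\cite{FGR,PW,Gao}]\label{thm:known}
Let $\rho,\sigma$ be normal states with $s(\rho)\le s(\sigma)$, and let $\eta\in(0,1)$. Then
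\[
\limsup_n\frac1nD^\eta_{\max}(\rho^{\ten n}\|\sigma^{\ten n})\le D(\rho\|\sigma)\le\liminf_n\frac1nD_H^\eta(\rho^{\ten n}\|\sigma^{\ten n}).
\]
If the information spectrum has a finite third absolute moment, both smooth divergences equal $nD(\rho\|\sigma)+O(\sqrt n)$.
\end{theorem}

\begin{proof}
The last statement follows from \cite[Theorems 3.1 and 3.2]{FGR}, the second of which is due to \cite{PW}.

Suppose that $D(\rho\|\sigma)<\infty$. Then \cite[Theorem 1.2]{Gao}, applied to the single alternative $\sigma^{\ten n}$, gives the statement for $D_H^\eta$. It also gives $h_n:=(\rho^{\ten n}-e^{nr}\sigma^{\ten n})_+(1)\to0$ for $r>D(\rho\|\sigma)$. By \cite[Lemma 4.5]{FGR}, the max relative entropy with smoothing $\sqrt{h_n(2-h_n)}$ is at most $nr-\log(1-h_n)$.

If $D(\rho\|\sigma)=\infty$, apply the finite case to $\sigma_s=(1-s)\sigma+s\rho\ge(1-s)\sigma$. Lower semicontinuity gives $D(\rho\|\sigma_s)\to\infty$ as $s\to0$.
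\end{proof}

\subsection{Local isometries}
Let $\cP\subset B(L)$ and $\hat\cP\subset B(\hat L)$. An isometry $V:L\to\hat L$ is \emph{local from $\cP$ to $\hat\cP$} if
\[
V^*\hat\cP V\subset\cP\qquad\text{and}\qquad V^*\hat\cP'V\subset\cP'.
\]
Compositions and tensor products of local isometries are local. For a unit vector $\Omega$, the map $\xi\mapsto\xi\ten\Omega$ is local from $\cP$ to $\cP\ten\T$ for any $\T$.

\begin{lemma}\label{lem:local}
i) An isometry $V$ is local if and only if there are normal $*$-homomorphisms $\pi:\cP\to\hat\cP$ and $\pi':\cP'\to\hat\cP'$ with $\pi(x)V=Vx$ and $\pi'(a)V=Va$.

ii) Let $V$ be local, and let $\sigma,\alpha$ be faithful on $\cP,\cP'$. Let $\hat\sigma,\hat\alpha$ be completions of $\sigma(V^*\cdot V)$ and $\alpha(V^*\cdot V)$. Then $(d\hat\alpha/d\hat\sigma)^{it}V=V(d\alpha/d\sigma)^{it}$.
\end{lemma}

\begin{proof}
i) If $\pi$ exists, then $V^*\hat\cP'V$ commutes with $\cP$. The same argument applies to $\pi'$. Conversely, let $V$ be local. For $y_j\in\hat\cP'$ put $\pi(x)\sum_jy_jV\xi_j=\sum_jy_jVx\xi_j$, and let $\pi(x)$ vanish on $(\hat\cP'VL)^\perp$. The positive matrix $[V^*y_i^*y_jV]$ has entries in $\cP'$. Hence $\pi(x)$ is well defined and bounded, and $\pi$ is a normal $*$-homomorphism whose range commutes with $\hat\cP'$. Define $\pi'$ in the same way.

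ii) For this choice of $\pi$, the projection $\pi(1)$ is the support of $\sigma(V^*\cdot V)$. Thus $\hat\sigma\circ\pi=\sigma$, and $W:x\xi_\sigma\mapsto\pi(x)\xi_{\hat\sigma}$ is an isometry. Write $\Delta=d\alpha/d\sigma$ and $\hat\Delta=d\hat\alpha/d\hat\sigma$. If $\zeta$ is $\hat\sigma$-bounded, then $R(V^*\zeta)=V^*R(\zeta)W$, so
\[
\|\Delta^{1/2}V^*\zeta\|^2\le\alpha\big(V^*R(\zeta)R(\zeta)^*V\big)\le\|\hat\Delta^{1/2}\zeta\|^2 .
\]
This extends to the domain of $\hat\Delta^{1/2}$. Exchanging the algebras with their commutants gives $\|\Delta^{-1/2}V^*\zeta\|\le\|\hat\Delta^{-1/2}\zeta\|$.

By the three lines theorem, $G(z)=\Delta^zV^*\hat\Delta^{-z}$ defines a holomorphic family of contractions on $|\re z|<1/2$. For a unit vector $\xi$, the function $\lan\xi,G(z)V\xi\ran$ equals $1$ at $z=0$, so it is constant by the maximum principle. At $z=-it$ this reads $\lan V\Delta^{it}\xi,\hat\Delta^{it}V\xi\ran=1$.
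\end{proof}

The next lemma allows us to pass to the limit along a sequence of different algebras.

\begin{lemma}\label{lem:stable}
Let $\psi,\rho,\alpha,\sigma$ be as in \eqref{eq:psit}, and let $V_k$ be local from $\cP$ to $\cP_k$. Let $\sigma_k,\alpha_k$ be faithful normal positive functionals on $\cP_k,\cP_k'$ such that
\[
\|\sigma_k-\sigma(V_k^*\cdot V_k)\|\to0,\qquad\|\alpha_k-\alpha(V_k^*\cdot V_k)\|\to0 .
\]
Then $\|(d\alpha_k/d\sigma_k)^{it}V_k\psi-V_k\psi_t\|\to0$ for every $t\in\R$.
\end{lemma}

\begin{proof}
Let $\varphi,\hat\varphi$ be faithful and put $u=\hat\varphi^{it}\varphi^{-it}$. In the standard form, $u\xi_\varphi=\Delta_{\hat\varphi,\varphi}^{it}\xi_\varphi$ and $\Delta_{\hat\varphi,\varphi}^{1/2}\xi_\varphi=\xi_{\hat\varphi}$. There is a constant $c_t$ with $|x^{it}-1|\le c_t|x^{1/2}-1|$ for all $x>0$. By the Powers--St{\o}rmer inequality,
\begin{equation}\label{eq:cocycle}
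\varphi(|u-1|^2)\le c_t^2\|\xi_{\hat\varphi}-\xi_\varphi\|^2\le c_t^2\|\hat\varphi-\varphi\|.
\end{equation}

Complete $\sigma$ and $\alpha$, compose with $V_k^*\cdot V_k$, and complete again, adding mass at most $1/k$ each time. Call the results $\sigma_k^\sharp$ and $\alpha_k^\sharp$. Lemma \ref{lem:local} gives $(d\alpha_k^\sharp/d\sigma_k^\sharp)^{it}V_k\psi=V_k\psi_t$. By \eqref{eq:flow}, the norm in the statement is at most
\[
\|(u_k-1)V_k\psi\|+\|(v_k-1)V_k\psi\|,\qquad u_k=\alpha_k^{-it}(\alpha_k^\sharp)^{it},\quad v_k=\sigma_k^{it}(\sigma_k^\sharp)^{-it}.
\]
The square of the first term is at most $\alpha_k^\sharp(|u_k-1|^2)$, which tends to zero by \eqref{eq:cocycle}. The square of the second is $\rho(x_k)$, where $x_k=V_k^*|v_k-1|^2V_k$ is a bounded sequence in $\cP_+$. By \eqref{eq:cocycle}, $\sigma(x_k)\to0$. Hence $x_k^{1/2}s(\sigma)\to0$ strongly, and $\rho(x_k)\to0$.
\end{proof}

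\subsection{Protocols}\label{sec:protocols}
For a source $(\cR,\psi)$, put $\A_0=\cR'\ten\N'$ and $\A_1=\cR'\ten\M'$. A \emph{resource} is a von Neumann algebra $\T\subset B(K)$ with a unit vector $\Omega\in K$. Bob holds $\T$ and Alice holds $\T'$.

\begin{defi}
A \emph{protocol of dimension $d$} consists of a resource and two normal UCP maps
\[
\E:\A_1\ten M_d\to\A_0\ten\T',\qquad\D:\M\to M_d\ten\N\ten\T .
\]
Write $\D(m)=\sum_{i,j}e_{ij}\ten\D_{ij}(m)$. The output of the protocol is the state
\begin{equation}\label{eq:output}
\omega(r\ten x\ten m)=\sum_{i,j}\big\lan\psi\ten\Omega,\ r\,\E(x\ten e_{ij})\D_{ij}(m)\,(\psi\ten\Omega)\big\ran
\end{equation}
on $\cR\ten_{\max}\A_1\ten_{\max}\M$. Its error is $\frac12\|\omega-\omega_\psi\|$, where $\omega_\psi(r\ten x\ten m)=\lan\psi,rxm\psi\ran$. We let $Q^\eps(\psi)\in[0,\infty]$ be the infimum of $\log d$ over protocols of error at most $\eps$.
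\end{defi}

The maps $\E$ and $\D$ are the encoder and the decoder in the Heisenberg picture. When all the algebras are type I factors, this is the usual definition with error in trace distance. The quantity $Q^\eps(\psi^{\ten n})$ refers to $\N^{\ten n}\subset\M^{\ten n}$ and $\cR^{\ten n}$. We have
\begin{equation}\label{eq:mono}
Q^\eps(\psi)\le Q^\eps(\psi^{\ten n}),
\end{equation}
because $n-1$ copies of $\psi$ can be included in the resource and discarded at the end.

Consider a finite family $(a_i,b_i)$, with the $a_i$ in one algebra and the $b_i$ in a commuting algebra. We call it \emph{admissible} if
\[
\sum_ia_i^*a_i\le1\qquad\text{and}\qquad\sum_ib_ib_i^*\le1 .
\]
We write $a$ for the column $(a_i)$ and $b$ for the row $(b_i)$. Then $ba=\sum_ib_ia_i$ is a contraction.

\begin{lemma}\label{lem:protocol}
i) Given a protocol of dimension $d$, we can enlarge its resource so that the following holds. There are normal $*$-homomorphisms $\pi':\A_1\to\A_0\ten\T'$ and $\pi:\M\to\N\ten\T$, and an admissible family $a_i\in\A_0\ten\T'$, $b_i\in\N\ten\T$, $1\le i\le d$, such that
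\begin{equation}\label{eq:vector}
\omega(r\ten x\ten m)=\lan\zeta,r\pi'(x)\pi(m)\zeta\ran,\qquad\zeta=ba(\psi\ten\Omega).
\end{equation}

ii) Let $V:H\to H\ten K$ be local from $\M$ to $\N\ten\T$. Let $a_i\in\A_0\ten\T'$, $b_i\in\N\ten\T$, $1\le i\le d$, be admissible. If $\re\lan V\psi,ba(\psi\ten\Omega)\ran\ge1-\delta$, then there is a protocol of dimension $d$, with resource $(\T,\Omega)$, whose error is at most $3\sqrt\delta$.
\end{lemma}

\begin{proof}
i) A normal UCP map into a von Neumann algebra $\B$ has the form $v^*\varpi(\cdot)v$, where $\varpi$ is a normal $*$-homomorphism into $\B\ten B(\ell^2)$ and $v$ is an isometric column over $\B$ \cite{Pas}. Write $\E=v^*\varpi(\cdot)v$, and put $\pi'(x)=\varpi(x\ten e_{11})$ and $a_i=\varpi(1\ten e_{1i})v$. Similarly, write $\D=b^*\pi(\cdot)b$ for an isometry $b=(b_1,\dots,b_d)$, after identifying $\C^d\ten\ell^2$ with $\ell^2$. Then
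\begin{equation}\label{eq:ED}
\E(x\ten e_{ij})=a_i^*\pi'(x)a_j,\qquad\D_{ij}(m)=b_i^*\pi(m)b_j .
\end{equation}
Give one copy of $B(\ell^2)$ to each party, in the state $e_0$, and extend $a_i,b_i$ by zero on the complement of $e_0$. This gives \eqref{eq:vector}. The same computation shows that \eqref{eq:output} is a positive functional for any two normal completely positive maps.

ii) Take $\pi$ from Lemma \ref{lem:local} applied to $V$, and $\pi'$ from the same lemma applied to $1\ten V$. Then \eqref{eq:ED} defines subunital completely positive maps. Make them unital by adding normal completely positive maps. The output $\omega$ dominates the functional $\omega_\zeta$ given by the right side of \eqref{eq:vector}, and $V\psi$ induces $\omega_\psi$ in the same representation. Since $\|\zeta-V\psi\|^2\le2\delta$,
\[
\tfrac12\|\omega_\psi-\omega\|=\sup_{0\le y\le1}(\omega_\psi-\omega)(y)\le\|\omega_{V\psi}-\omega_\zeta\|\le2\sqrt{2\delta}\le3\sqrt\delta.\qedhere
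\]
\end{proof}

\section{Transferable inclusions}

In this section we prove Theorems \ref{thm:inj} and \ref{thm:fail}. We begin by expressing transferability without reference to a source.

\begin{defi}
A \emph{transfer sequence} for $\N\subset\M$ consists of resources $(\T_k,\Omega_k)$, isometries $V_k:H\to H\ten K_k$ that are local from $\M$ to $\N\ten\T_k$, and admissible families $a^{(k)}_i\in\N'\ten\T_k'$, $b^{(k)}_i\in\N\ten\T_k$, such that
\[
\|b^{(k)}a^{(k)}U_k\xi-V_k\xi\|\to0\quad\text{for all }\xi\in H,\qquad\text{where }U_k\xi=\xi\ten\Omega_k .
\]
\end{defi}

We omit the superscript $(k)$ from now on. Expanding the squared norms shows that also
\begin{equation}\label{eq:transfer}
\|aU_k\xi-b^*V_k\xi\|\to0,\qquad\|U_k\xi-(ba)^*V_k\xi\|\to0 .
\end{equation}
All these operators are contractions, so the limits extend to $\xi\in H_R\ten H$. For the same reason, the tensor product of two transfer sequences is a transfer sequence for the tensor product of the inclusions.

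To construct a transfer sequence, it is enough to treat one finite-dimensional subspace $H_0\subset H$ at a time. Let $p=\dim H_0$, and let $\psi\in\C^p\ten H_0$ be maximally entangled. Then $\|X|_{H_0}\|\le\sqrt p\,\|(1\ten X)\psi\|$ for every operator $X$ defined on $H$. So it suffices to make $\|baU\psi-V\psi\|$ arbitrarily small for each such $\psi$.

\begin{prop}\label{prop:transfer}
An inclusion is transferable if and only if it has a transfer sequence. In particular, tensor products of transferable inclusions are transferable.
\end{prop}

\begin{proof}
A transfer sequence gives protocols of arbitrarily small error by Lemma \ref{lem:protocol} ii).

Conversely, let $\psi\in\C^p\ten H_0$ be as above, with $\cR=M_p$. Then $\A_0=\N'$ and $\A_1=\M'$. Take a protocol of error at most $\eps$ in the form \eqref{eq:vector}. By (U1), there is a contractive intertwiner between the representations that contain $\psi$ and $\zeta$, with overlap at least $1-\eps$. It commutes with $M_p$, so it has the form $1\ten W$. Thus
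\[
\pi(m)W=Wm,\qquad\pi'(x)W=Wx,\qquad\re\lan\zeta,W\psi\ran\ge1-\eps .
\]
In particular $W^*W$ lies in the center of $\M$.

It remains to replace $W$ by an isometry. Tensor the resource with the algebra $\C\oplus\M$ on $\C\oplus H$, in the state $1\oplus0$. Fix a unit vector $\eta_0\in H\ten K$ and put
\[
V\xi=W\xi\ \oplus\ \big(\eta_0\ten(1-W^*W)^{1/2}\xi\big).
\]
This isometry is local, with homomorphisms $m\mapsto\pi(m)\oplus(1\ten m)$ and $x\mapsto\pi'(x)\oplus(1\ten x)$. It satisfies $\|baU\psi-V\psi\|^2\le2\eps$.
\end{proof}

\subsection{The injective case}
We use Kirchberg's lemma \cite[Proposition 1.4]{KP}. It states that a nuclear UCP map from a unital simple purely infinite C$^*$-algebra to itself is a pointwise norm limit of maps $x\mapsto s^*xs$, with $s$ an isometry in the algebra. A type III factor on a separable Hilbert space is such a C$^*$-algebra.

\begin{proof}[Proof of Theorem \ref{thm:inj}]
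{\bf Step 1. The resource.}
Form the infinite tensor power of $\M\ten M_2$ over $\mathbb Z$, with respect to a faithful normal state. Let $\T_0$ be its crossed product by the shift. The Fourier coefficients of a central element of $\T_0$ are shift invariant, hence scalar. Commutation with a nonscalar element at site $0$ then forces all coefficients except the zeroth to vanish. So $\T_0$ is a factor.

There is a faithful normal conditional expectation of $\T_0$ onto the copy of $\M$ at site $0$. The associated isometry $L^2(\M)\to L^2(\T_0)$ is local, since it implements the expectation and intertwines the modular conjugations. There is also an $\M$-linear isometry $H\to L^2(\M)\ten\ell^2$, and it is local from $\M$ to $\M\ten1$. Compose these maps, and tensor with a Powers factor in a vector state. We obtain a type III factor $\T\subset B(K)$ and an isometry $V':H\to K$ that is local from $\M$ to $\T$.

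Fix unit vectors $\Omega\in K$ and $\xi_0\in H$, and put
\[
U\xi=\xi\ten\Omega,\qquad V\xi=\xi_0\ten V'\xi .
\]
Then $V$ is local from $\M$ to $\N\ten\T$. Since $\N$ is a factor, $\A=\N'\ten\T'$ is a type III factor.

{\bf Step 2. Alice's operators.}
For $x\in\A$ we have $V^*xV\in\M'\subset\cP'\subset\N'$. Let $\Phi_\lambda:\cP'\to\cP'$ be UCP maps that factor through matrix algebras and converge pointwise $\sigma$-weakly to the identity. The maps $\Lambda_\lambda(x)=\Phi_\lambda(V^*xV)\ten1$ are nuclear UCP maps of $\A$ into itself, and $U^*\Lambda_\lambda(x)U\to V^*xV$. By Kirchberg's lemma, $x\mapsto V^*xV$ is therefore a pointwise $\sigma$-weak limit of maps $x\mapsto U^*s^*xsU$, with $s\in\A$ an isometry.

Let $\psi\in\C^p\ten H$ be a unit vector and let $\delta>0$. In the predual of $M_p\ten\A$, the state $\omega_{V\psi}$ lies in the weak closure of the states $\omega_{sU\psi}$. By Mazur's theorem, some finite convex combination satisfies
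\[
\Big\|\sum_{i=1}^dq_i\,\omega_{s_iU\psi}-\omega_{V\psi}\Big\|\le2\delta .
\]
Put $a_i=\sqrt{q_i}\,s_i$.

{\bf Step 3. Bob's operators.}
Apply (U1) to the vectors $aU\psi$ and $V\psi$, for the algebra $M_p\ten\A$. The intertwiner is a row contraction $b$ with entries in $\A'=\N\ten\T$. It satisfies $\|baU\psi-V\psi\|^2\le2\delta$. This gives a transfer sequence.
\end{proof}

\begin{rem}
The assumption that $\N$ is a factor cannot simply be omitted. Let $\N$ be the diagonal in $\M=M_2$, let $\cR=M_2$, and let $\psi=(e_0\ten e_0+e_1\ten e_1)/\sqrt2$. The unitary $z=\operatorname{diag}(1,-1)\in\N\cap\N'$ commutes with all the operators in \eqref{eq:output}, and $(1\ten z)\psi=(z\ten1)\psi$. So every output is invariant under conjugation by $z$ on $\cR$, and the error is at least $1/2$.

On the other hand, every inclusion $\cP\subset\cP$ is transferable. Hence $L_\infty(X)\ten\N\subset L_\infty(X)\ten\M$ is transferable whenever $\N\subset\M$ is. This covers classical side information known to both parties.
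\end{rem}

\subsection{A subfactor that is not transferable}

\begin{proof}[Proof of Theorem \ref{thm:fail}]
The first assertion follows from the definition of transferability, from \eqref{eq:mono}, and from the bound $I(M_p:\M)\le2\log p$.

Let $\N=L(\mathbb F_3)$ and $\M=L(\mathbb F_2)$, with trace $\tau$ and trace vector $\hat1\in H=\ell^2(\mathbb F_2)$. Suppose that there is a transfer sequence, with families of size $d_k$. Put
\[
Z_k=aU_k,\qquad\mathcal C_k=M_{d_k}\ten\N\ten\T_k .
\]
The contraction $Z_k$ intertwines the actions of $\N$. Let $\varphi_k$ be the positive functional that $Z_k\hat1$ induces on $\mathcal C_k$.

For $y\in\mathcal C_k$, locality gives $E_k(y):=V_k^*byb^*V_k\in\M$. Let $u\in\N$ be a unitary. By \eqref{eq:transfer}, uniformly for $\|y\|\le1$,
\[
\varphi_k(u^*yu)=\lan Z_ku\hat1,yZ_ku\hat1\ran=\tau(u^*E_k(y)u)+o(1)=\tau(E_k(y))+o(1).
\]
Hence $\|\varphi_k(u^*\cdot u)-\varphi_k\|\to0$. Let $\xi_k$ represent $\varphi_k$ in the positive cone of
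\[
L^2(\mathcal C_k)=L^2(\N)\ten L^2(M_{d_k}\ten\T_k).
\]
The Powers--St{\o}rmer inequality gives $\|u\xi_k-\xi_ku\|\to0$.

Fix $g\in\mathbb F_2\setminus\mathbb F_3$, and let $v\in\M$ be the corresponding unitary. It normalizes $\N$. Let $\pi_k$ be the homomorphism associated with $V_k$, and put $v_k=b^*\pi_k(v)b\in\mathcal C_k$. By the definition of a transfer sequence and \eqref{eq:transfer}, $\|v_kZ_k\xi-Z_kv\xi\|\to0$ for every $\xi\in H$.

Put $\eta_k=v_k\xi_k$. Then $\|\eta_k\|=\|v_kZ_k\hat1\|\to1$. With $u'=vuv^*\in\N$, we also have
\[
\|(u'v_k-v_ku)\xi_k\|=\|u'v_kZ_k\hat1-v_kZ_ku\hat1\|\to0,
\]
because $u'v=vu$. It follows that $\|u'\eta_ku^*-\eta_k\|\to0$.

Now let $u$ run over $\mathbb F_3$. We have shown that a multiple of the permutation representation
\[
h\cdot x=(ghg^{-1})\,x\,h^{-1},\qquad h,x\in\mathbb F_3,
\]
has almost invariant unit vectors. The stabilizer of $x$ centralizes the nontrivial element $g^{-1}x$ of $\mathbb F_2$, so it is cyclic. A permutation representation with amenable stabilizers is weakly contained in the regular representation. Therefore $\mathbb F_3$ is amenable, which is a contradiction.
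\end{proof}

\section{One-shot bounds}

Fix a source $(\cR,\psi)$. Let $\psi^0_t$ be the vector \eqref{eq:psit} for the algebra $\cR\ten\N$ and the state $\rho_\cR\ten\rho_\N$. Let $\psi^1_t$ be the vector \eqref{eq:psit} for $\cR\ten\M$ and $\rho_\cR\ten\rho_\M$. Define the continuous function
\begin{equation}\label{eq:chi}
\chi_\psi(t)=\lan\psi^1_t,\psi^0_t\ran .
\end{equation}
For matrices with invertible marginals, $\chi_\psi(t)=\lan\psi,\rho_{RBC}^{-it}\rho_{BC}^{it}\rho_B^{-it}\rho_{RB}^{it}\psi\ran$. A tensor power of a completion is a completion of the tensor power, so
\begin{equation}\label{eq:mult}
\chi_{\psi^{\ten n}}=\chi_\psi^n .
\end{equation}

Let $\cS$ be the set of continuous functions on the strip $-1/2<\im z\le0$ that are holomorphic in its interior and bounded by $1$. Such a function is determined by its values on $\R$. Suppose that $\chi_k\in\cS$ converge pointwise on $\R$ to a continuous function $\chi$. Then $\chi\in\cS$, and $\chi_k\to\chi$ throughout the strip. This follows from the Poisson formula and the weak$^*$ compactness of the unit ball of $H^\infty$.

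Finally, fix a real even Schwartz function $f$ with $\int f^2=1$ whose Fourier transform is supported in $[-1,1]$. It is entire and decreases rapidly on every horizontal strip.

\subsection{Achievability}

\begin{theorem}\label{thm:oneshot}
Let $\N\subset\M$ be transferable and let $(\cR,\psi)$ be any source. Then $\chi_\psi\in\cS$. Moreover, let $\eps\in(0,1)$, $m\ge0$ and $w>0$ satisfy
\begin{equation}\label{eq:window}
\re\int_\R f(t)^2e^{itm/w}\chi_\psi(t/w)\,dt\ge1-\frac{\eps^2}{18}.
\end{equation}
Then
\[
Q^\eps(\psi)\le\frac m2+w+4\log\frac1\eps+8 .
\]
\end{theorem}

We need two lemmas. The first shortens an admissible family that satisfies two additional weighted estimates.

\begin{lemma}\label{lem:fermion}
Let $\A,\B$ be commuting von Neumann algebras on $L$, and let $\xi,\eta\in L$ be unit vectors. Let $a_j\in\A$, $b_j\in\B$ be an admissible family. Suppose that for some $\lambda_j>0$,
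\begin{equation}\label{eq:weighted}
\sum_j\lambda_ja_ja_j^*\le\gamma,\qquad\sum_j\lambda_j^{-1}b_j^*b_j\le\gamma .
\end{equation}
Then for each $d\ge1$ there are a matrix algebra $\F$ in standard form, a unit vector $\Theta\in L^2(\F)$, and an admissible family $A_l\in\A\ten\F$, $B_l\in\B\ten\F'$, $1\le l\le d$, with
\[
\big|\lan\eta\ten\Theta,BA(\xi\ten\Theta)\ran-\lan\eta,ba\,\xi\ran\big|\le2\sqrt{(\gamma+1)/d}.
\]
\end{lemma}

\begin{proof}
Add the pairs $((1-a^*a)^{1/2},0)$ and $(0,(1-bb^*)^{1/2})$, both with weight $1$. This does not change $ba$. We now have $\sum_ja_j^*a_j=\sum_jb_jb_j^*=1$, and \eqref{eq:weighted} holds with $\gamma+1$.

Let $\F_0$ be the matrix algebra generated by fermionic annihilation operators $c_j$, one for each index. Let $\varphi$ be the gauge invariant quasi-free state with $\varphi(c_i^*c_j)=\delta_{ij}/(1+\lambda_j)$. Put $x_j=(1+\lambda_j)^{1/2}c_j$. Then $\varphi(x_i^*x_j)=\delta_{ij}$ and $\varphi(x_ix_j^*)=\lambda_j\delta_{ij}$.

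Let $\Theta_0=\varphi^{1/2}\in L^2(\F_0)$, and let $y_j\in\F_0'$ be right multiplication by $\lambda_j^{-1/2}x_j$. Since $x_j\varphi^{1/2}=\lambda_j^{-1/2}\varphi^{1/2}x_j$, we have $y_j\Theta_0=x_j\Theta_0$. Wick's formula gives
\begin{align*}
\lan\Theta_0,x_i^*x_jx_p^*x_q\Theta_0\ran&=\delta_{ij}\delta_{pq}+\lambda_j\,\delta_{iq}\delta_{jp},\\
\lan\Theta_0,y_i^*y_jy_p^*y_q\Theta_0\ran&=\delta_{ij}\delta_{pq}+\lambda_j^{-1}\delta_{iq}\delta_{jp}.
\end{align*}

Put $X=\sum_ja_j\ten x_j$ and $Y=\sum_jb_j^*\ten y_j$, and let $\mathbb E=\id\ten\omega_{\Theta_0}$. Then $\mathbb E(Y^*X)=ba$ and $\mathbb E(X^*X)=\mathbb E(Y^*Y)=1$. Moreover,
\[
\mathbb E\big((X^*X-1)^2\big)=\sum_{i,j}\lambda_j\,a_i^*a_ja_j^*a_i\le\gamma+1,
\]
and the same bound holds for $Y$.

Take $\F=\F_0^{\ten d}$ and $\Theta=\Theta_0^{\ten d}$, and write $\hat\xi=\xi\ten\Theta$, $\hat\eta=\eta\ten\Theta$. Let $X_l,Y_l$ be the copies of $X,Y$ that act on $L$ and on the $l$-th factor. Form the columns $\mathbf X=d^{-1/2}(X_l)_l$ and $\mathbf Y=d^{-1/2}(Y_l)_l$. Then
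\[
\lan\mathbf Y\hat\eta,\mathbf X\hat\xi\ran=\lan\eta,ba\,\xi\ran,\qquad\|\mathbf Y\hat\eta\|=1 .
\]
The vector $(X_l^*X_l-1)\hat\xi$ is orthogonal to $\Theta_0$ in the $l$-th factor and equals $\Theta_0$ in the others. These $d$ vectors are therefore orthogonal, and
\[
\|(\mathbf X^*\mathbf X-1)\hat\xi\|^2\le(\gamma+1)/d .
\]

Let $\mathbf X=A|\mathbf X|$ and $\mathbf Y=B^*|\mathbf Y|$ be the polar decompositions. The entries of $A$ and $B$ form an admissible family. Since $|s-1|\le|s^2-1|$ for $s\ge0$,
\[
\|(\mathbf X-A)\hat\xi\|\le\|(|\mathbf X|-1)\hat\xi\|\le\sqrt{(\gamma+1)/d}.
\]
The same bound holds for $\|(\mathbf Y-B^*)\hat\eta\|$. The lemma follows by the triangle inequality.
\end{proof}

The second lemma obtains such weighted estimates from modular theory. Put $g(t)=\sqrt w\,f(wt)$. Its Fourier transform is supported in $[-w,w]$, so
\[
\int g(t)^2dt=1,\qquad\int|g(t-i/2)|^2dt\le e^w .
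\]

\begin{lemma}\label{lem:fourier}
Let $\varphi_0,\varphi_1$ be faithful normal positive functionals on $\A$. Let $a_1,\dots,a_r\in\A$ satisfy $\sum_ja_j^*a_j\le1$ and $\sum_j\varphi_0(a_j^*\cdot a_j)\le\varphi_1$. Put $a_j(t)=\varphi_1^{-it}a_j\varphi_0^{it}$.

i) Each $a_j(t)$ extends to a bounded, $\sigma$-weakly continuous, $\A$-valued function on $-1/2\le\im z\le0$ that is holomorphic in the interior. For $t\in\R$,
\[
\sum_ja_j(t)^*a_j(t)\le1,\qquad\sum_ja_j(t-i/2)\,a_j(t-i/2)^*\le1 .
\]

ii) The operators $\hat a_j(x)=(2\pi)^{-1/2}\int g(t)a_j(t)e^{-itx}dt\in\A$ satisfy
\[
\sum_j\int\hat a_j(x)^*\hat a_j(x)\,dx\le1,\qquad\sum_j\int e^x\,\hat a_j(x)\hat a_j(x)^*\,dx\le e^w .
\]
\end{lemma}

\begin{proof}
i) Work in the standard form, with vectors $\xi_0,\xi_1$ for $\varphi_0,\varphi_1$. The map $x\xi_1\mapsto(xa_j\xi_0)_j$ is a contraction that intertwines the left action of $\A$. Hence $a_j\xi_0=\xi_1p_j$ for some $p_j\in\A$ with $\sum_jp_jp_j^*\le1$.

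Put $\Delta_l=\Delta_{\varphi_l,\varphi_0}$ for $l=0,1$. Then $a_j(t)=\Delta_1^{-it}a_j\Delta_0^{it}$, and $\Delta_l^{1/2}x\xi_0=\xi_lx$ on the core $\A\xi_0$. Therefore
\[
a_j\Delta_0^{1/2}x\xi_0=\xi_1p_jx=\Delta_1^{1/2}p_jx\xi_0,
\]
so that $a_j\Delta_0^{1/2}\subset\Delta_1^{1/2}p_j$. Apply the three lines theorem to matrix elements between vectors of compact spectral support in $(0,\infty)$. This gives the bounded extension, with
\[
a_j(t-i/2)=\Delta_1^{-it}p_j\Delta_0^{it}.
\]
Its values lie in $\A$ because its boundary values do. Both inequalities follow.

ii) The first inequality follows from Plancherel's theorem and i). Shifting the contour gives
\[
e^{x/2}\hat a_j(x)=(2\pi)^{-1/2}\int g(t-i/2)\,a_j(t-i/2)\,e^{-itx}dt .
\]
The second inequality follows from Plancherel's theorem, applied to the adjoint of this identity.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:oneshot}]
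Fix a transfer sequence. Write $\tilde\A_k=\A_0\ten\T_k'$ and $\B_k=\N\ten\T_k$, so that $\tilde\A_k=(\cR\ten\B_k)'$. On $H_R\ten H$, the isometry $U_k$ is local from $\cR\ten\N$ to $\cR\ten\B_k$, and $V_k$ is local from $\cR\ten\M$ to $\cR\ten\B_k$.

{\bf Step 1. Functionals before and after the transfer.}
In the following definitions, $\theta$ denotes a faithful normal state on the relevant algebra:
\begin{align*}
\alpha_0&=\omega_{U_k\psi}+\theta/k,&\alpha_1&=\textstyle\sum_j\alpha_0(a_j^*\cdot a_j)+\theta/k&&\text{on }\tilde\A_k,\\
\beta_1&=\omega_{V_k\psi}+\theta/k,&\beta_0&=\textstyle\sum_j\beta_1(b_j\cdot b_j^*)+\theta/k&&\text{on }\B_k.
\end{align*}
Also put $\nu=\rho_\cR+\theta/k$ on $\cR$. By \eqref{eq:transfer}, uniformly over contractions $x\in\tilde\A_k$ and $y\in\B_k$,
\begin{align*}
\alpha_1(x)&=\sum_j\lan b_j^*V_k\psi,xa_jU_k\psi\ran+o(1)=\lan V_k\psi,x\,baU_k\psi\ran+o(1)=\omega_{V_k\psi}(x)+o(1),\\
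\beta_0(y)&=\sum_j\lan b_j^*V_k\psi,ya_jU_k\psi\ran+o(1)=\lan(ba)^*V_k\psi,yU_k\psi\ran+o(1)=\omega_{U_k\psi}(y)+o(1).
\end{align*}
Put $\Delta_l=d\alpha_l/d(\nu\ten\beta_l)$ for $l=0,1$. Lemma \ref{lem:stable} now gives, for every $t$,
\begin{equation}\label{eq:conv}
\|\Delta_0^{it}U_k\psi-U_k\psi_t^0\|\to0,\qquad\|\Delta_1^{it}V_k\psi-V_k\psi_t^1\|\to0 .
\end{equation}

{\bf Step 2. Local factorization of $\chi_\psi$.}
Put $c_j=b_j^*$. Lemma \ref{lem:fourier} applies to both families
\[
a_j(t)=\alpha_1^{-it}a_j\alpha_0^{it}\in\tilde\A_k,\qquad c_j(t)=\beta_0^{-it}c_j\beta_1^{it}\in\B_k .
\]
The same functional $\nu$ occurs in $\Delta_0$ and $\Delta_1$, so it cancels in \eqref{eq:flow}. This is why no operator on $\cR$ is needed. We obtain
\[
\chi_k(t):=\lan\Delta_1^{it}V_k\psi,\ ba\,\Delta_0^{it}U_k\psi\ran=\sum_j\lan c_j(-t)V_k\psi,\ a_j(t)U_k\psi\ran .
\]
By \eqref{eq:conv} and the definition of a transfer sequence, $\chi_k(t)\to\chi_\psi(t)$. Also $|\chi_k|\le1$ on $\R$.

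The function $\sum_j\lan c_j(-\bar z)V_k\psi,a_j(z)U_k\psi\ran$ is a bounded holomorphic extension of $\chi_k$ to the strip. Since $\tilde\A_k$ and $\B_k$ commute, it equals $\sum_j\lan a_j(z)^*V_k\psi,c_j(-\bar z)^*U_k\psi\ran$. By Lemma \ref{lem:fourier} i), it is bounded by $1$ on the line $\im z=-1/2$. Hence $\chi_k\in\cS$, and so $\chi_\psi\in\cS$.

{\bf Step 3. Frequency decomposition.}
Since $g$ is even, $x\mapsto\hat c_j(-x-m)$ is the Fourier transform of $t\mapsto g(t)e^{-itm}c_j(-t)$. Parseval's identity gives
\begin{equation}\label{eq:parseval}
\sum_j\int\lan\hat c_j(-x-m)V_k\psi,\ \hat a_j(x)U_k\psi\ran\,dx=\int g(t)^2e^{itm}\chi_k(t)\,dt .
\end{equation}
As $k\to\infty$, the right side tends to the integral in \eqref{eq:window}.

Partition $\R$ into intervals $J$ of length $h$, with midpoints $x_J$. Put
\[
a_{j,J}=h^{-1/2}\int_J\hat a_j(x)\,dx,\qquad b_{j,J}=h^{-1/2}\int_J\hat c_j(-x-m)^*\,dx,\qquad\lambda_{j,J}=e^{x_J+m/2}.
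\]
Let $\gamma=e^{m/2+w}$. By the Cauchy--Schwarz inequality and Lemma \ref{lem:fourier} ii), every finite subfamily is admissible, and
\begin{align*}
\sum_{j,J}\lambda_{j,J}\,a_{j,J}a_{j,J}^*&\le e^{h/2}e^{m/2}\sum_j\int e^x\,\hat a_j(x)\hat a_j(x)^*dx\le e^{h/2}\gamma,\\
\sum_{j,J}\lambda_{j,J}^{-1}\,b_{j,J}^*b_{j,J}&\le e^{h/2}e^{m/2}\sum_j\int e^y\,\hat c_j(y)\hat c_j(y)^*dy\le e^{h/2}\gamma .
\end{align*}
In the second line we substituted $y=-x-m$.

The left side of \eqref{eq:parseval} is the inner product of two vector-valued $L^2$ functions. The sum $\sum_{j,J}\lan V_k\psi,b_{j,J}a_{j,J}U_k\psi\ran$ is the inner product of their projections onto the step functions of the partition. So we may take $k$ large, then $h$ small, and then a large finite set of intervals, to bring this sum arbitrarily close to the integral in \eqref{eq:window}.

{\bf Step 4. The short message.}
Apply Lemma \ref{lem:fermion} to this finite family, with $\xi=U_k\psi$, $\eta=V_k\psi$ and $d=\lceil54^2\gamma/\eps^4\rceil$. Since $\gamma>1$, we have the strict inequality $2\sqrt{\gamma+1}<3\sqrt\gamma$. If the approximations in Step 3 are good enough, we therefore get
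\[
\re\lan V_k\psi\ten\Theta,\ BA\,(U_k\psi\ten\Theta)\ran\ge1-\frac{\eps^2}{18}-3\sqrt{\gamma/d}\ge1-\frac{\eps^2}9 .
\]
Apply Lemma \ref{lem:protocol} ii) with the resource $(\T_k\ten\F',\Omega_k\ten\Theta)$ and the local isometry $\xi\mapsto V_k\xi\ten\Theta$. It gives a protocol of dimension $d$ and error at most $\eps$. Finally, $d\le2917\,\gamma/\eps^4\le e^8\gamma/\eps^4$.
\end{proof}

\subsection{Converse}
The following bound does not require transferability.

\begin{prop}\label{prop:converse}
Let $\Phi:\cR\to\cR$ be a normal UCP map. Let $\tau_1=\rho\circ(\Phi\ten\id)$, let $\tau_0$ be its restriction to $\cR\ten\N$, and let $\sigma_l$ be the product of the two marginals of $\tau_l$. For $\eps\in(0,1)$ and $\eta=(1-\eps)^2/49$,
\[
Q^\eps(\psi)\ge\frac12\Big(D_H^\eta(\tau_1\|\sigma_1)-D_{\max}^\eta(\tau_0\|\sigma_0)\Big)+\log\eta .
\]
\end{prop}

\begin{proof}
Consider a protocol of dimension $d$ and error at most $\eps$. After the message is sent, and after $\Phi$ is applied, the reference and Bob are in the normal state
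\[
\kappa(e_{ij}\ten y)=\lan\psi\ten\Omega,\ \E(1\ten e_{ij})\,(\Phi\ten\id)(y)\,(\psi\ten\Omega)\ran,\qquad y\in\cR\ten\N\ten\T .
\]
Its restriction to $\cR\ten\N\ten\T$ is $\tau_0\ten\omega_\Omega$. The decoded state $\kappa\circ(\id\ten\D)$ has trace distance at most $\eps$ from $\tau_1$, by Kaplansky's density theorem.

Let $\tilde\tau\le e^{\ell_0}\sigma_0$ be a substate with $F(\tau_0,\tilde\tau)\ge\sqrt{1-\eta^2}$. Apply (U2) for the algebra $\cR\ten\N\ten\T$ to a vector that represents $\kappa$. This gives an extension $\tilde\kappa$ of $\tilde\tau\ten\omega_\Omega$ with $\|\kappa-\tilde\kappa\|\le3\eta$. Averaging over the $d^2$ Weyl unitaries of $M_d$ shows that
\[
\tilde\kappa\le d^2\,(\operatorname{Tr}/d)\ten\tilde\tau\ten\omega_\Omega .
\]
Write $\tau_\cR$ for the marginal of $\tau_1$ on $\cR$. It follows that for some normal state $\varsigma$ on $\M$,
\begin{equation}\label{eq:dom}
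\tilde\kappa\circ(\id\ten\D)\le d^2e^{\ell_0}\,\tau_\cR\ten\varsigma .
\end{equation}

Let $T$ be an optimal test for $\ell_1=D_H^\eta(\tau_1\|\sigma_1)$, and put $X=(\tau_\cR\ten\id)(T)\in\M$. Let $p$ be the spectral projection of $X$ for $[0,e^{-\ell_1}/\eta]$. Markov's inequality gives $\tau_1(1-p)\le\eta$. Hence
\[
\tau_1(pTp)\ge1-\eta-2\sqrt\eta,\qquad(\tau_\cR\ten\varsigma)(pTp)=\varsigma(pXp)\le e^{-\ell_1}/\eta .
\]
Evaluating \eqref{eq:dom} at $pTp$ gives
\[
d^2e^{\ell_0-\ell_1}/\eta\ge1-\eps-4\eta-2\sqrt\eta\ge\eta .
\]
Take logarithms, and then the infimum over $\ell_0$.
\end{proof}

\section{AEP for state redistribution}

By \eqref{eq:mult} and Theorem \ref{thm:oneshot}, the upper bound in Theorem \ref{thm:main} depends only on the behavior of $\chi_\psi$ at the origin. We determine it first when the mutual informations are finite.

\begin{lemma}\label{lem:finite}
Suppose that $I_1=I(\cR:\M)_\rho<\infty$. Put $I_0=I(\cR:\N)_\rho$ and $J=I_1-I_0$. Then
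\[
\chi_\psi(t)=1-iJt+o(t)\qquad(t\to0).
\]
If both information spectra have finite second moments, the remainder is $O(t^2)$.
\end{lemma}

\begin{proof}
Both information spectra have finite first absolute moments. So $\lan\psi,\psi_t^l\ran=1+iI_lt+o(t)$ for $l=0,1$, and consequently $\|\psi^l_t-\psi\|^2=o(t)$. With finite second moments, these remainders are $O(t^2)$. Now use
\[
\chi_\psi(t)=\lan\psi^1_t,\psi\ran+\lan\psi,\psi^0_t\ran-1+\lan\psi^1_t-\psi,\psi^0_t-\psi\ran .\qedhere
\]
\end{proof}

When both mutual informations are infinite, the two terms cannot be separated in this way. We use the analyticity of $\chi_\psi$ instead. Recall the Julia--Wolff--Carath\'eodory theorem \cite[Chapter 4]{Sha}. If $h$ is a holomorphic self-map of the right half-plane, then $h(q)/q$ converges to
\[
c(h)=\inf_q\frac{\re h(q)}{\re q}<\infty
\]
as $q\to\infty$ nontangentially.

\begin{lemma}\label{lem:julia}
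Let $\chi_k,\chi\in\cS$, with $\chi_k\to\chi$ pointwise on $\R$. Suppose that $\chi_k(t)=1-iJ_kt+o(t)$ as $t\to0$ in $\R$, where $0\le J_k\le I<\infty$. Then there is $J\in[0,I]$ such that $\chi(z/n)^n\to e^{-iJz}$ whenever $\im z<0$.
\end{lemma}

\begin{proof}
If $\chi\equiv1$, take $J=0$. Otherwise $|\chi|<1$ in the open strip, and the same holds for $\chi_k$ when $k$ is large.

Consider $(1-\chi_k(z))/z$ on a small lower half-disc centered at $0$. It is $O(1/|z|)$, and it is bounded on the boundary away from $0$, with limit $iJ_k$ at $0$ along $\R$. By the Phragm\'en--Lindel\"of principle it is bounded on the half-disc. By the Poisson formula it then tends to $iJ_k$ as $z\to0$ within the strip.

The function
\[
q(z)=\frac{2\pi}{i(e^{2\pi z}-1)}
\]
maps the open strip conformally onto the right half-plane, and $q(z)\sim1/(iz)$ at the origin. Regard
\[
h_k=\frac{1+\chi_k}{1-\chi_k},\qquad h=\frac{1+\chi}{1-\chi}
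\]
as functions of $q$. They are self-maps of the right half-plane. The preceding paragraph shows that $J_k>0$ and $c(h_k)=2/J_k$. Hence $\re h_k(q)\ge(2/I)\re q$. This inequality passes to the limit, so $c(h)\ge2/I$.

Put $J=2/c(h)$. For $\im z<0$, the points $q(z/n)$ tend to infinity nontangentially. Therefore $\chi(z/n)=1-iJz/n+o(1/n)$.
\end{proof}

\begin{lemma}\label{lem:injref}
Let $\N\subset\M$ be transferable. Let $\cR$ be injective, and suppose that $I=I(\cR:\M|\N)_\rho<\infty$. Then there is $J\in[0,I]$ such that $\chi_\psi(z/n)^n\to e^{-iJz}$ whenever $\im z<0$.
\end{lemma}

\begin{proof}
By semidiscreteness and Mazur's theorem, there are normal UCP maps $\Phi_k:\cR\to\cR$, factoring through finite-dimensional algebras, such that $\|\varphi\circ\Phi_k-\varphi\|\to0$ for all $\varphi\in\cR_*$. The states $\rho_k=\rho\circ(\Phi_k\ten\id)$ converge to $\rho$ in norm. By data processing, $I(\cR:\M)_{\rho_k}<\infty$.

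By (U2), $\rho_k$ is induced by a vector $\psi_k\in\ell^2\ten H_R\ten H$, with $\psi_k\to e_0\ten\psi$. Theorem \ref{thm:oneshot} gives $\chi_{\psi_k},\chi_\psi\in\cS$. Lemma \ref{lem:finite} gives $\chi_{\psi_k}(t)=1-iJ_kt+o(t)$, and $0\le J_k\le I$ by data processing and \eqref{eq:cmi}.

Apply Lemma \ref{lem:stable} to the local isometry $\xi\mapsto e_0\ten\xi$. As faithful functionals, take completions of the functionals that define $(\psi_k)^l_t$, with added mass tending to zero. We obtain $(\psi_k)_t^l\to e_0\ten\psi_t^l$ for $l=0,1$. Thus $\chi_{\psi_k}\to\chi_\psi$ pointwise on $\R$, and Lemma \ref{lem:julia} applies.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Write $I=I(\cR:\M|\N)_\rho$.

{\bf Step 1. The lower bound.}
Fix a map $\Phi$ allowed in \eqref{eq:cmi}. Apply Proposition \ref{prop:converse} to $\psi^{\ten n}$ and $\Phi^{\ten n}$, and then use Theorem \ref{thm:known}. Taking the supremum over $\Phi$ gives
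\[
\liminf_n\frac1nQ^\eps(\psi^{\ten n})\ge\frac I2 .
\]
For the upper bound we may assume that $I<\infty$. By Proposition \ref{prop:transfer}, Theorem \ref{thm:oneshot} applies to every tensor power of the inclusion. For $J\ge0$ and $\delta>0$, take $m=nJ$ and $w=n\delta$. By \eqref{eq:mult}, the integral in \eqref{eq:window} becomes
\[
F_n=\int f(t)^2e^{itJ/\delta}\,\chi_\psi\Big(\frac t{n\delta}\Big)^ndt .
\]
If $F_n\to1$ for every $\delta>0$, then $\limsup_n\frac1nQ^\eps(\psi^{\ten n})\le J/2$. It remains to find such a $J$ with $J\le I$.

{\bf Step 2. Finite mutual information.}
Suppose that $I(\cR:\N)_\rho<\infty$. Put $J=I(\cR:\M)_\rho-I(\cR:\N)_\rho$. Taking $\Phi=\id$ in \eqref{eq:cmi} shows that $J\le I$. If $J<\infty$, Lemma \ref{lem:finite} gives $\chi_\psi(t/(n\delta))^n\to e^{-itJ/\delta}$, so $F_n\to1$ by dominated convergence. This argument uses only the finiteness of $J$. Together with the lower bound, it proves $J=I$ and \eqref{eq:main}. If $J=\infty$, both statements already follow from the lower bound.

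{\bf Step 3. Injective reference.}
Suppose that $\cR$ is injective, and take $J$ from Lemma \ref{lem:injref}. When $n\delta>2$ we may shift the contour, which gives
\[
F_n=\int f(t-i)^2\,e^{i(t-i)J/\delta}\,\chi_\psi\Big(\frac{t-i}{n\delta}\Big)^ndt .
\]
The integrand is bounded by $e^{J/\delta}|f(t-i)|^2$ and converges pointwise to $f(t-i)^2$. Hence $F_n\to\int f(t-i)^2dt=1$. This proves \eqref{eq:main}.

{\bf Step 4. The remainder.}
Assume the moment condition. Proposition \ref{prop:converse} with $\Phi=\id$ and the last part of Theorem \ref{thm:known} give $Q^\eps(\psi^{\ten n})\ge nI/2-O(\sqrt n)$.

By Lemma \ref{lem:finite}, there is a constant $C$ with $|e^{itI}\chi_\psi(t)-1|\le Ct^2$ for all real $t$. Since $|\chi_\psi|\le1$, we get
\[
|e^{itnI}\chi_\psi(t)^n-1|\le Cnt^2 .
\]
So for $m=nI$, the integral in \eqref{eq:window} differs from $1$ by at most $Cnw^{-2}\int t^2f(t)^2dt$. Take $w$ to be a sufficiently large multiple of $\sqrt n$. Theorem \ref{thm:oneshot} then gives $Q^\eps(\psi^{\ten n})\le nI/2+O(\sqrt n)$.
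\end{proof}

\section{Application: Infinite-dimensional systems and quantum fields}\label{sec:app}

We first return to the setting of \eqref{eq:DY}. Even for type I factors, Theorem \ref{thm:main} removes all finiteness assumptions.

\begin{cor}
Let $\psi$ be any unit vector in $H_R\ten H_A\ten H_C\ten H_B$, where the four Hilbert spaces are separable. For every $\eps\in(0,1)$, the optimal quantum communication rate for redistributing $C$ from Alice to Bob, with free entanglement, is $\frac12I(R:C|B)$ as defined by \eqref{eq:cmi}. At each block length, a finite-dimensional shared entangled state suffices.
\end{cor}

\begin{proof}
Take $\cR=B(H_R)$, which is injective, $\N=B(H_B)$ and $\M=B(H_C\ten H_B)$. Let $(e_j)$ be an orthonormal basis of $H_C$. Give Bob a local copy $C'$ of $C$ in the state $e_0$. Let $V\xi$ be the vector obtained from $\xi\ten e_0$ by exchanging $C$ and $C'$. The families
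\[
a_j=|e_0\ran\lan e_j|_C,\qquad b_j=|e_j\ran\lan e_0|_{C'},\qquad j\le k,
\]
form a transfer sequence with $V_k=V$, and it uses no entanglement. So Theorem \ref{thm:main} applies. The only entanglement in the resulting protocols is the vector $\Theta$ of Lemma \ref{lem:fermion}.
\end{proof}

Two extreme cases are also worth stating. For $\N=\C1$, Theorems \ref{thm:main} and \ref{thm:inj} give state splitting at rate $\frac12I(\cR:\M)_\rho$, for arbitrary von Neumann algebras $\cR$ and $\M$. For $\M=B(H)$ and injective $\cR$, they give state merging with an arbitrary factor $\N$ as side information.

Finally, we state the result in the form in which it applies to a net of local algebras.

\begin{cor}
Let $\N\subset\M$ and $\cR$ be von Neumann algebras on a separable Hilbert space $L$. Suppose that $\N$ is an injective factor, that $\cR$ is injective, and that $\cR\subset\F\subset\M'$ for some type I factor $\F$. Then \eqref{eq:main} holds for every unit vector $\psi\in L$ and every $\eps\in(0,1)$.
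\end{cor}

\begin{proof}
The factor $\F$ gives a decomposition $L=H_R\ten H$, with $\cR$ acting on $H_R$ and $\M$ acting on $H$. Apply Theorems \ref{thm:inj} and \ref{thm:main}.
\end{proof}

Let $\N\subset\M$ be the algebras of two nested regions, and let $\cR$ be the algebra of a region at positive spacelike distance from both. The existence of $\F$ is then the split property. Under standard phase space assumptions, local algebras are injective and the split property holds \cite{BDF}. When $\N$ is a factor and $I(\cR:\N)_\rho$ is finite, the corollary says that enlarging Bob's region costs half of the resulting increase in mutual information with $\cR$, per copy.

Our results do not bound the amount of entanglement used. They do not cover a reference region that touches Bob's region, because the split property fails there. The case of a non-injective reference with $I(\cR:\N)_\rho=\infty$ is also left open.

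\end{document}
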